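# A short proof of the AMUSE guarantee for energy-aware embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the error bound of Sadeghian, Bah and Cevher for AMUSE, their algorithm for learning a low-rank embedding under a trace constraint. The proof follows one weight of the algorithm and uses one scalar estimate twice. It covers every number of iterations without a case distinction, and lowers the constant from $1+\sqrt2$ to $3/\sqrt2$. We also resolve a mismatch in the original statement, which evaluates at the output a quantity that its proof maximizes over all feasible matrices. That printed form is false in general. We prove it for the unit-trace embedding problem from two iterations on.

## I. Introduction

A linear map is a good embedding of a finite data set if it nearly preserves the length of every secant, that is, every normalized difference of two data points.

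**Definition 1** ([1], [2]). The restricted isometry constant (RIC) of a matrix $\Phi$ on unit secants $v_1,\dots,v_M\in\mathbb R^n$ is $\max_i\big|\|\Phi v_i\|_2^2-1\big|$.

The AMUSE algorithm of [1] builds $\Phi$ one row at a time under a bound on its Frobenius norm. The main theorem of [1] says that after $r$ rows the error exceeds the optimum by $O(\sqrt{\ln(2M)/r})$. The proof there is a sketch that invokes the minimax theorem and Lemma 4.1 of [3].

Our contribution is a complete proof of a few lines, for the same algorithm and step size. The known routes need two estimates: a quadratic bound on the exponential function, and a lower bound on the step size $\eta=\ln(1+\gamma)$, where $\gamma=\sqrt{2\ln(2M)/r}$. We observe that one estimate serves both purposes, because

$$e^\eta-1-\eta=\gamma-\eta .$$

The proof needs no minimax theorem, regret lemma, relative entropy or Hoeffding lemma. Its underlying mechanism is the classical one of multiplicative weights.

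**Notation:** For an energy budget $b>0$, let $\mathcal K=\{B\succeq0:\operatorname{tr}B\le b\}$. For symmetric matrices, $\langle X,Y\rangle=\operatorname{tr}(XY)$. Throughout,

$$s=\sqrt{\ln(2M)/r},\qquad \gamma=\sqrt2\,s,\qquad \eta=\ln(1+\gamma).$$

**Outline:** Section II reviews earlier proofs and states the problem, and Section III recalls the algorithm. Section IV-A contains the whole proof of the guarantee. Section IV-B treats the printed form of the bound, Section V gives counterexamples to that form, and Section VI concludes.

## II. Background and problem description

Multiplicative weights go back to Littlestone and Warmuth [4]. The form of the step size, and its use against a best-responding opponent, come from Freund and Schapire [5], who track a relative entropy. Following a single weight, as we do, is a special case of their bookkeeping. The fact that comparison with one feasible point can replace the minimax theorem is also known; see Young [6, Section 6.2].

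The simplest earlier proof we know combines that comparison with a textbook regret bound. For losses in $[-1,1]$ there are two standard choices:

- The inequality $e^z\le1+z+z^2$ gives excess error $\eta+s^2/\eta$, provided $\eta\le1$ [7].
- Hoeffding's lemma gives $\eta/2+s^2/\eta$ [8, Section 2.2]. As $s\to0$, this has a better constant than ours.

Neither expression is $O(s)$ uniformly in $s$. One therefore finishes by setting aside large $s$ and bounding $\eta$ from below in the remaining range. Compared with this route, we save one of the two estimates and the case distinction. The bound of the exponential remainder by $e^\eta-1-\eta$ is familiar from Bennett's inequality [9]. Ivanov [10] recently used it in a greedy sparsification of matrix sums.

We now state the problem. With $B=\Phi^T\Phi$, define

$$\mathcal A(B)=(v_i^TBv_i)_{i=1}^M,\qquad \rho=\max_{B\in\mathcal K}\|\mathcal A(B)\|_\infty .$$

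We are given a target $y=\mathcal A(B^*)+\mathbf e$, where $B^*\in\mathcal K$ may have any rank. We seek $B\in\mathcal K$ of rank at most $r$ for which $\|\mathcal A(B)-y\|_\infty$ is not much larger than $\|\mathbf e\|_\infty$. When $y=\mathbf 1_M$, this error is the RIC of $\Phi$.

## III. The design and the algorithm

### A. Reformulation

For $i\le M$ put $\ell_i(B)=v_i^TBv_i-y_i$ and $\ell_{M+i}=-\ell_i$. These $2M$ functions are affine, and

$$\|\mathcal A(B)-y\|_\infty=\max_j\ell_j(B).$$

For a probability vector $N\in\mathbb R^{2M}$, the loss is $\mathcal L(N,B)=\sum_jN_j\ell_j(B)$. The algorithm uses a scale $L$, called $\mathcal L_{\max}$ in [1]. We allow any $L$ with

$$\max_{B\in\mathcal K}\|\mathcal A(B)-y\|_\infty\le L\le\rho+\|y\|_\infty. \tag{1}$$

The two ends of (1) are the two expressions that define $\mathcal L_{\max}$ in [1]. For $y=\mathbf 1_M$ and $b=1$, condition (1) reads $1\le L\le2$. It then also covers the choice $1+\max_i\|v_i\|_\infty^2$ made there.

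### B. AMUSE algorithm

> **Algorithm 1** (AMUSE [1], stated there with $b=1$).
> Start from $N^1_j=1/(2M)$. For $t=1,\dots,r$:
>
> 1. Choose a minimizer $B^t$ of $\mathcal L(N^t,\cdot)$ over $\mathcal K$, of rank at most one.
> 2. Put $Q_j^{t+1}=N_j^t\,e^{\eta\ell_j(B^t)/L}$.
> 3. Put $N^{t+1}=Q^{t+1}/Z_t$, where $Z_t=\sum_jQ_j^{t+1}$.
>
> Return $\widehat B=\frac1r\sum_{t=1}^rB^t$.

Up to a constant, Step 1 minimizes $\langle G,B\rangle$ for a symmetric matrix $G$. If $G$ is positive definite, the minimizer is $0$. Otherwise $b\,uu^T$ is a minimizer, where $u$ is a unit eigenvector for the least eigenvalue. So Step 1 can always be carried out. Remaining ties may be broken arbitrarily.

## IV. Analysis

Write $E=\|\mathcal A(\widehat B)-y\|_\infty$ and $\epsilon=\|\mathbf e\|_\infty$.

### A. AMUSE guarantees

The following is Theorem 1 of [1] in the form that its proof derives, with a smaller constant.

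**Theorem 1.** For every $r\ge1$, the output $\widehat B\in\mathcal K$ has rank at most $r$, and

$$E\ \le\ \epsilon+\frac3{\sqrt2}\,L\sqrt{\frac{\ln(2M)}r}\ \le\ \epsilon+(1+\sqrt2)(2\rho+\epsilon)\sqrt{\frac{\ln(2M)}r}. \tag{2}$$

*Proof.* For $|z|\le1$, termwise comparison of power series and $\ln(1+\gamma)\ge\gamma-\gamma^2/2$ give

$$e^{\eta z}-1-\eta z\ \le\ e^\eta-1-\eta\ =\ \gamma-\eta\ \le\ s^2. \tag{3}$$

Step 1 ensures $\mathcal L(N^t,B^t)\le\mathcal L(N^t,B^*)\le\epsilon$. Averaging (3) at $z=\ell_j(B^t)/L$ with weights $N^t_j$ therefore gives

$$Z_t\le1+\eta\epsilon/L+s^2\le e^{\eta\epsilon/L+s^2}.$$

Let $g=(E-\epsilon)/L$, and choose $j$ with $\ell_j(\widehat B)=E$. Since $\sum_t\ell_j(B^t)=rE$ and $2M=e^{rs^2}$,

$$1\ \ge\ N_j^{r+1}=\frac{e^{r\eta E/L}}{2M\,Z_1\cdots Z_r}\ \ge\ e^{r(\eta g-2s^2)}.$$

Thus $\eta g\le2s^2$. Also $(\gamma-\eta)g\le s^2$, because $g\le1$ and $0\le\gamma-\eta\le s^2$. Adding these gives $\gamma g\le3s^2$, which is the first inequality in (2).

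The second follows from $L\le\rho+\|y\|_\infty\le2\rho+\epsilon$. Finally, $\widehat B$ is an average of $r$ elements of $\mathcal K$ of rank at most one. ∎

The embedding guarantee, Corollary 1 of [1], follows at once.

**Corollary 1.** Let $y=\mathbf 1_M$ and $b=1$. Let $\delta^*$ be the least RIC of a matrix with $\|\Phi\|_F\le1$ and any number of rows. Then $\widehat B=\widehat\Phi^T\widehat\Phi$ for a matrix $\widehat\Phi$ with $r$ rows, $\|\widehat\Phi\|_F\le1$, and RIC at most

$$\delta^*+3\sqrt2\,s\ \le\ \delta^*+2(1+\sqrt2)\,s .$$

*Proof.* Apply Theorem 1 with an optimal $B^*$, and use $L\le2$. ∎

### B. Bounds in terms of the output

The statement printed in [1] has $a=\|\mathcal A(\widehat B)\|_\infty$ in place of the maximum $\rho$:

$$E\le\epsilon+(1+\sqrt2)(2a+\epsilon)\,s. \tag{4}$$

The argument in [1] does not give (4), because $\mathcal L_{\max}$ is a maximum over all feasible matrices. Section V shows that (4) fails for general targets, for general budgets, and for $r=1$. For completeness, we show that it does hold in the unit-trace embedding problem. This supplement is not needed for Theorem 1 or Corollary 1.

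**Proposition 1.** If $y=\mathbf 1_M$, $b=1$ and $r\ge2$, then (4) holds.

*Proof.* For $B\in\mathcal K$, the entries of $\mathcal A(B)$ lie in $[0,1]$. Put

$$\mu=1-\epsilon,\qquad D=E-\epsilon,\qquad \theta=\eta/L,\qquad q=\min\{1,(1+\sqrt2)s\}.$$

Then $D\le\mu$, and every entry of $\mathcal A(B^*)$ is at least $\mu$. It suffices to prove

$$D\le q\qquad\text{and}\qquad 2(\mu-a)\le q. \tag{5}$$

Indeed, (5) gives $2a+\epsilon\ge1+\mu-q\ge1+D-q$, and hence $q(2a+\epsilon)-D\ge(q-D)(1-q)\ge0$.

Let $S_i^t=\sum_{\tau<t}(1-v_i^TB^\tau v_i)\ge0$. The loss $\mathcal L(N^t,B)$ is a positive multiple of $\sum_i\sinh(\theta S_i^t)(1-v_i^TBv_i)$. So, unless all $S_i^t$ vanish, $B^t$ maximizes $\langle W_t,B\rangle$ for a convex combination $W_t$ of the matrices $v_iv_i^T$.

If all $v_i=\pm v_1$, it follows that at most one round has a nonzero residual. Then $E=1-a\le1/r$, and (5) holds because $2/r\le q$. Otherwise $M\ge2$, and $W_t$ is defined for all $t\ge2$, since $v_i^TB^1v_i=1$ forces $B^1=v_iv_i^T$. Two cases remain.

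*Case $q<1$.* Here $s<\sqrt2-1$. The ratio $\eta/s$ decreases in $s$, so

$$1.1<\frac{\ln(3-\sqrt2)}{\sqrt2-1}\le\frac\eta s\le\sqrt2 .$$

Thus $\theta/s\in[0.55,\sqrt2]$, which gives $s^2/\theta+\theta\le2.37\,s\le q$.

The usual chord bound $e^{\theta z}\le\cosh\theta+z\sinh\theta$ on $[-1,1]$ yields

$$Z_t\le\cosh\theta\,(1+\epsilon\tanh\theta)\le e^{\theta^2/2+\theta\epsilon}.$$

Consequently

$$N_{M+i}^{r+1}\ge\frac1{2M}\exp\!\big(r\theta(\mu-v_i^T\widehat Bv_i-\theta/2)\big)\qquad(i\le M).$$

Each of these weights is at most $1$, so $D\le s^2/\theta+\theta/2\le q$. Their sum is also at most $1$. Since $2\ln2\le\ln(2M)$, this gives

$$2(\mu-a)\le\frac{2\ln2}{r\theta}+\theta\le\frac{s^2}\theta+\theta\le q .$$

*Case $q=1$.* Only $a\ge\mu-\frac12$ needs proof, so assume $\mu>\frac12$. The matrix $X=B^*/\operatorname{tr}B^*$ satisfies $\|X\|_F\le1$ and $\langle W_t,X\rangle\ge\mu$ for $t\ge2$. Hence the top eigenvalue $\lambda_t$ of $W_t$ exceeds $\frac12$, and $B^t$ is the projector onto its eigenvector. The other eigenvalues are at most $1-\lambda_t$.

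With $c_t=\langle B^t,X\rangle\ge0$, we get $\mu\le\lambda_tc_t+(1-\lambda_t)(1-c_t)$, and so

$$2\mu-1\le(2\lambda_t-1)(2c_t-1)\le\lambda_tc_t^2 .$$

Let $\overline W$, $\overline B$ and $P$ be the averages of $W_t$, $B^t$ and $\sqrt{\lambda_t}\,B^t$ over $2\le t\le r$. Using $W_t\succeq\lambda_tB^t$, the AM–GM inequality and Cauchy–Schwarz,

$$\langle\overline W,\overline B\rangle\ge\frac1{(r-1)^2}\sum_{t,\tau\ge2}\frac{\lambda_t+\lambda_\tau}2\langle B^t,B^\tau\rangle\ge\|P\|_F^2\ge\langle P,X\rangle^2\ge2\mu-1 .$$

Since $\widehat B\succeq\overline B/2$, we conclude that $a\ge\langle\overline W,\widehat B\rangle\ge\mu-\frac12$. ∎

## V. Counterexamples to the printed form

In both examples $\mathbf e=0$. Note that $\mathcal L(N^1,\cdot)=0$, so the first step of AMUSE is always a tie.

First take $n=M=b=1$, $v_1=1$, $r\ge2$ and $y=B^*=1/(2r)$. If $B^1=1$, the accumulated residual stays positive and all later iterates are $0$. If $B^1=0$, then $B^2=1$ and all later iterates are $0$. Either way $a=1/r$ and $E=1/(2r)$. Inequality (4) would require $1\le4(1+\sqrt2)\sqrt{(\ln2)/r}$, which is false for every $r\ge65$. Rescaling gives the same failure with $y=1$ and $b=2r$. So $\rho$ cannot be replaced by $a$ in Theorem 1.

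Next take $n=2$, $M=r=b=1$, $y=1$ and $B^*=v_1v_1^T$. Step 1 may return the projector onto $v_1^\perp$. Then $a=0$ and $E=1$, and (4) reads $1\le0$. So the hypothesis $r\ge2$ in Proposition 1 is necessary.

## VI. Conclusions

The AMUSE guarantee follows from inequality (3) and the fact that a probability is at most one. The initial weight, the curvature of the exponential and the gap between $\eta$ and $\gamma$ each cost at most $s^2$, which explains the constant $3/\sqrt2$. In general the bound must be stated with the maximum $\rho$. For unit-trace embeddings with at least two iterations, it also holds exactly as printed in [1].
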